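# PARAMETRIC SEMI-INFINITE PROGRAMMING PROBLEMS WITH POLYHEDRAL INDEX SETS: SECOND DERIVATIVES OF SOLUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Keywords:** convex optimization, semi-infinite programming, parametric problems, polyhedral index sets, second-order expansions

**Abstract.** We ask how many one-sided derivatives the solution of a parametric convex semi-infinite problem has when active indices may split and multipliers need not be unique. We assume a compact polyhedral index set, $C^4$ data, the Slater condition, a unique nominal solution with finitely many active indices, a strong second-order condition, and a linear bound on the displacement of the active indices. We prove that the solution has a Taylor expansion of order two and the optimal value has one of order four. The second-order coefficient of the solution solves an explicit min-max problem. Both orders are exact, even for polynomial data. At the vertex of any non-polyhedral pointed closed convex cone, the second derivative can fail to exist.

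## 1. Introduction

A basic task of parametric optimization is to expand an optimal solution in powers of the parameter. The number of terms that are known to exist depends on how degenerate the problem is. Earlier results fall into three groups.

A. **Nondegenerate problems.** Under linear independence, strict complementarity and second-order conditions at both levels, a semi-infinite programming (SIP) problem reduces to a regular system of equations. Smooth data then give smooth solutions [2].

B. **Finitely many constraints with nonunique multipliers.** First directional derivatives of solutions are obtained in [3; 4]. Second ones are studied in the preprint [5].

C. **Degenerate SIP and conic problems.** Here the theory provides Lipschitz estimates and first derivatives of solutions, and second-order expansions of the optimal value [1; 6–8].

We consider the problem of Kostyukova and Tchemisova [1], which belongs to Group C:

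$$(\mathrm{SIP}(\varepsilon)):\qquad \min_{x\in\mathbb R^n} f_*(x,\varepsilon)\quad\text{s. t.}\quad f(x,t,\varepsilon)\leqslant 0\quad\forall t\in T .$$

Here $T\subset\mathbb R^p$ is a nonempty compact polyhedron and the data are convex in $x$. Let $x(\varepsilon)$ be an optimal solution and $v(\varepsilon)$ the optimal value. In [1], one active index may split into several, whose velocities solve a nonconvex quadratic problem on a polyhedral cone. The derivative $\varkappa^*$ of $x(\varepsilon)$ is shown to solve a min-max problem. The existence of the next coefficient,

$$w^*=\lim_{\varepsilon\downarrow0}\frac{x(\varepsilon)-x^0-\varepsilon\varkappa^*}{\varepsilon^2},\qquad x^0:=x(0),$$

appears there as a hypothesis [1, Assumption 4.1].

The purpose of this paper is to find out whether $w^*$ must exist, and whether further coefficients must exist as well. Under the assumptions of Section 2, the number of guaranteed derivatives is exactly two:

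- The solution has an expansion of order two, and the optimal value has one of order four (Theorem 3.3). The vector $w^*$ solves an explicit min-max problem (Theorem 3.4).
- For polynomial data with $p=3$, the next exponents can be arbitrarily close to $2$ and $4$, respectively (Theorem 4.1).
- The second derivative is due to polyhedrality. It can fail at the vertex of every non-polyhedral pointed closed convex cone (Theorem 4.2).

## 2. Problem Statement, Notation, and Assumptions

The functions $f_*$ and $f$ are of class $C^4$, and are convex in $x$ for $t\in T$ and small $\varepsilon\geqslant0$. All limits are taken as $\varepsilon\downarrow0$, and derivatives of $x(\varepsilon)$ are understood through one-sided Taylor expansions. Put $T_a(x,\varepsilon):=\{t\in T: f(x,t,\varepsilon)=0\}$.

**Assumption 2.1.** *There is $\bar x$ with $f(\bar x,t,0)<0$ for all $t\in T$. Problem* (SIP(0)) *has a unique solution $x^0$, and the set $T_a(x^0,0)=\{t_j^0,\ j\in J^0\}$ is finite.*

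For small $\varepsilon$, problem (SIP($\varepsilon$)) then has solutions, and they tend to $x^0$. Indeed, by the Slater condition this is true for the problem restricted to a closed ball centered at $x^0$, and convexity allows the restriction to be removed. We fix a solution $x(\varepsilon)$ for each small $\varepsilon$.

Let $0\notin J^0$ and write $f_j(\cdot)$ for evaluation at $(x^0,t_j^0,0)$. Denote

$$q_0:=\nabla_xf_*(x^0,0),\quad q_j:=\nabla_xf_j(\cdot),\quad A_j:=\nabla^2_{xt}f_j(\cdot)\in\mathbb R^{n\times p},\quad D_j:=\nabla^2_{tt}f_j(\cdot).$$

Let $\mathcal C_j$ be the tangent cone to $T$ at $t_j^0$, and let $P_j$ be the orthogonal projector onto its lineality space $\mathcal C_j\cap(-\mathcal C_j)$. The sets $T$ and $t_j^0+\mathcal C_j$ coincide near $t_j^0$. As in [1], put

$$K(j):=\{l\in\mathcal C_j: l^\top\nabla_tf_j(\cdot)=0\},\qquad \Delta K(j):=\{l\in K(j)\setminus\{0\}: l^\top D_jl=0\}.$$

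Since $t_j^0$ maximizes $f(x^0,\cdot,0)$ on $T$, we have $l^\top D_jl\leqslant0$ on $K(j)$.

By convexity, the vector $d:=\bar x-x^0$ satisfies

$$q_j^\top d<0,\quad j\in J^0.\tag{1}$$

The set of multipliers $Y:=\{y\geqslant0: q_0+\sum_{j\in J^0}y_jq_j=0\}$ is a nonempty polytope.

**Assumption 2.2.** *For every $y\in Y$, the matrix*

$$H(y):=\nabla^2_{xx}f_*(x^0,0)+\sum_{j\in J^0}y_j\big(\nabla^2_{xx}f_j(\cdot)+q_jq_j^\top+A_jP_jA_j^\top\big)$$

*is positive definite.*

All the summands are positive semidefinite, so it suffices that $\nabla^2_{xx}f_*(x^0,0)$ be positive definite. The last two terms allow the assumption to hold for linear problems too.

**Assumption 2.3.** *Uniformly in $t\in T_a(x(\varepsilon),\varepsilon)$,*

$$\operatorname{dist}\big(t,T_a(x^0,0)\big)=O\big(\|x(\varepsilon)-x^0\|+\varepsilon\big).$$

This holds whenever the active indices have finite one-sided derivatives, as is assumed in [1]. It also follows from quadratic growth in the lower level problem, by statement ii) below.

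**Lemma 2.4.** *Let Assumption 2.1 hold. Then:*

*i) for small $\varepsilon$, every index in $T_a(x(\varepsilon),\varepsilon)$ has the form $t_j^0+u$ with $u$ small, and the face $E$ of $\mathcal C_j$ containing $u$ in its relative interior lies in $K(j)$;*

*ii) if $\Delta K(j)=\varnothing$ for all $j\in J^0$, then Assumption 2.3 holds.*

**Proof.** By compactness, the active indices approach $T_a(x^0,0)$. An active index maximizes $f(x(\varepsilon),\cdot,\varepsilon)$, so the gradient with respect to $t$ at this index is orthogonal to $E$. There are finitely many faces. Hence, for small $\varepsilon$, the vector $\nabla_tf_j(\cdot)$ is also orthogonal to $E$, which proves i).

Expanding the equality $u^\top\nabla_tf(x(\varepsilon),t_j^0+u,\varepsilon)=0$ gives

$$-u^\top D_ju=O\big(\|u\|(\|x(\varepsilon)-x^0\|+\varepsilon)\big)+o(\|u\|^2).$$

If $\Delta K(j)=\varnothing$, the left side is at least a positive multiple of $\|u\|^2$. This proves ii). □

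## 3. Main results

In this section, Assumptions 2.1–2.3 are in force. Without loss of generality, $x^0=0$ and $v(0)=0$.

### 3.1. Local form of the problem

Put $g_0:=f_*$. Near $t_j^0$, we describe the constraints by one of the two functions

$$g_j(x,t,\varepsilon):=f(x,t_j^0+t,\varepsilon),\tag{2}$$

$$g_j(x,t,\varepsilon):=\exp f\big(x,\,t_j^0+t+\theta P_jA_j^\top x,\,\varepsilon\big)-1,\tag{3}$$

where $0<\theta\leqslant1$ and $\theta\|D_j\|\leqslant1$ for all $j$.

The shift in (3) lies in the lineality space of $\mathcal C_j$. It therefore preserves the faces of $\mathcal C_j$ and is orthogonal to $\nabla_tf$ at active indices near $t_j^0$. Consequently, both descriptions have the following properties.

The gradient of $g_j$ at the origin equals that of $f$ at $(0,t_j^0,0)$. If $x$ is feasible for (SIP($\varepsilon$)) and both $x$ and $t\in\mathcal C_j$ are small, then $g_j(x,t,\varepsilon)\leqslant0$.

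The optimality conditions for $x(\varepsilon)$ provide a set $S\subset\{1,\dots,n\}$ and elements $j(s)\in J^0$, $t_s\in\mathcal C_{j(s)}$, $y_s\geqslant0$, $s\in S$, all depending on $\varepsilon$, such that

$$\nabla_xg_0(x(\varepsilon),\varepsilon)+\sum_{s\in S}y_s\nabla_xg_s(x(\varepsilon),t_s,\varepsilon)=0,\qquad g_s(x(\varepsilon),t_s,\varepsilon)=0,\tag{4}$$

$$t_s=O(\|x(\varepsilon)\|+\varepsilon),\qquad t_s\in\operatorname{ri}E_s,\qquad E_s\subset K(j(s)),\qquad \nabla_tg_s(x(\varepsilon),t_s,\varepsilon)\perp E_s.\tag{5}$$

Here $E_s$ is a face of $\mathcal C_{j(s)}$. A subscript $s$ on an object originally indexed by $j$, such as $g_s$ or $q_s$, stands for $j(s)$.

By (1) and (4), the $y_s$ are bounded. All accumulation points of the vector $\big(\sum_{s:\,j(s)=j}y_s,\ j\in J^0\big)$ lie in $Y$.

The advantage of description (3) is that

$$\nabla^2_{xx}g_j(0)=\nabla^2_{xx}f_j(\cdot)+q_jq_j^\top+2\theta A_jP_jA_j^\top+\theta^2A_jP_jD_jP_jA_j^\top .$$

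Hence, for this description there is $c>0$ such that

$$\nabla^2_{xx}\Big(g_0+\sum_{j\in J^0}y_jg_j\Big)(0)\succeq\theta H(y)\succeq4cI\qquad\forall y\in Y.\tag{6}$$

**Lemma 3.1.** *We have $x(\varepsilon)=O(\varepsilon)$, and hence $t_s=O(\varepsilon)$.*

**Proof.** We use (3). Suppose that $\varepsilon=o(\|x(\varepsilon)\|)$ along a sequence. We may assume that $S$ and $j(s)$ are constant and that

$$y_s\to y_s^*,\qquad x(\varepsilon)/\|x(\varepsilon)\|\to\xi,\qquad t_s/\|x(\varepsilon)\|\to l_s\in K(j(s)).$$

The second relation in (4) gives $q_s^\top\xi=0$. Since $q_0=-\sum y_s^*q_s$, also $q_0^\top\xi=0$. Multiply the first relation in (4) by $\xi/\|x(\varepsilon)\|$ and pass to the limit:

$$\xi^\top\nabla^2_{xx}\Big(g_0+\sum_sy_s^*g_s\Big)(0)\,\xi+\sum_sy_s^*\,\xi^\top\nabla^2_{xt}g_s(0)\,l_s=0.$$

By (5), $t_s$ is orthogonal to both $\nabla_tg_s(x(\varepsilon),t_s,\varepsilon)$ and $\nabla_tg_s(0)$. It follows that

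$$\xi^\top\nabla^2_{xt}g_s(0)\,l_s=-l_s^\top\nabla^2_{tt}g_s(0)\,l_s=-l_s^\top D_sl_s\geqslant0 .$$

The last two displays contradict (6). □

For either description and for $\tau\in\operatorname{span}K(j)$, Taylor's formula gives

$$g_j(\varepsilon\varkappa,\varepsilon\tau,\varepsilon)=\varepsilon\ell_j(\varkappa)+\varepsilon^2G_j(\varkappa,\tau)+\varepsilon^3R_j(\varkappa,\tau,\varepsilon).\tag{7}$$

Here $\ell_j$ is affine with gradient $q_j$, the polynomial $G_j$ has degree at most two, and $R_j$ is of class $C^1$. The same formula, without $\tau$, holds for $j=0$.

Put $\varkappa_\varepsilon:=x(\varepsilon)/\varepsilon$ and $\tau_s:=t_s/\varepsilon$. By Lemma 3.1, we can choose a sequence $\varepsilon\downarrow0$ along which

$$S,\ j(s),\ E_s\ \text{are constant},\qquad\varkappa_\varepsilon\to\varkappa^*,\quad\tau_s\to\tau_s^*,\quad y_s\to y_s^*.\tag{8}$$

Write $\mu_\varepsilon:=(y_s,\tau_s)_{s\in S}$ and $\mu^*:=(y_s^*,\tau_s^*)_{s\in S}$. For any collection $\hat\mu=(\hat y_s,\hat\tau_s)_{s\in S}$, set

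$$Q(\hat\mu):=q_0+\sum_s\hat y_sq_s,\qquad\Lambda(\varkappa,\hat\mu):=G_0(\varkappa)+\sum_s\hat y_sG_s(\varkappa,\hat\tau_s).$$

Then (4) implies

$$Q(\mu_\varepsilon)+\varepsilon\nabla_\varkappa\Lambda(\varkappa_\varepsilon,\mu_\varepsilon)=O(\varepsilon^2),\qquad Q(\mu^*)=0,\qquad\ell_s(\varkappa^*)=0,\quad s\in S.\tag{9}$$

### 3.2. Existence of the second derivative $w^*$

In this subsection we use description (3). We first obtain the required estimates along one sequence, and then extend them to all small $\varepsilon$.

**Lemma 3.2.** *There are numbers $v_1,v_2,v_3$ such that, along the sequence* (8),

$$x(\varepsilon)=\varepsilon\varkappa^*+O(\varepsilon^2),\qquad v(\varepsilon)=v_1\varepsilon+v_2\varepsilon^2+v_3\varepsilon^3+O(\varepsilon^4).$$

**Proof.** Put $\Delta:=\varkappa_\varepsilon-\varkappa^*$ and $\delta:=\|\Delta\|+\varepsilon$. Let $\Pi$ be the orthogonal projector onto $V:=\{\xi: q_s^\top\xi=0,\ s\in S\}$. Write

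$$\Delta=\Pi\Delta+\varepsilon\zeta_\varepsilon,\qquad\zeta_\varepsilon\in V^\perp.$$

By (9), $q_0\in V^\perp$. Hence

$$Q(\mu_\varepsilon)=O(\varepsilon),\qquad\Pi\nabla_\varkappa\Lambda(\varkappa_\varepsilon,\mu_\varepsilon)=O(\varepsilon).\tag{10}$$

*Step 1: the limiting constraints.* By (7) and (9), for $\tau$ in a bounded subset of $K(j(s))$,

$$\varepsilon^{-2}g_s(x(\varepsilon),\varepsilon\tau,\varepsilon)=q_s^\top\zeta_\varepsilon+G_s(\varkappa_\varepsilon,\tau)+\varepsilon R_s(\varkappa_\varepsilon,\tau,\varepsilon)\leqslant0,\tag{11}$$

with equality at $\tau=\tau_s$. Thus the numbers $q_s^\top\zeta_\varepsilon$ converge. The map $\zeta\mapsto(q_s^\top\zeta)_{s\in S}$ is injective on $V^\perp$, so $\zeta_\varepsilon$ has a limit $\zeta^*$. Moreover,

$$q_s^\top\zeta^*+G_s(\varkappa^*,\tau)\leqslant0\qquad\forall\tau\in K(j(s)),\tag{12}$$

with equality at $\tau=\tau_s^*$.

Comparing (11) and (12) at $\tau_s^*$ bounds $q_s^\top(\zeta_\varepsilon-\zeta^*)$ from above by $O(\delta)$. Comparing them at $\tau_s$ gives the corresponding lower bound. Therefore

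$$\zeta_\varepsilon-\zeta^*=O(\delta).\tag{13}$$

*Step 2: a nearby multiplier of the limiting problem.* Let $B$ be a closed cube containing all the $\tau_s$. Define the polytopes

$$Z_s:=\{\tau\in E_s\cap B:\ \nabla_\tau G_s(\varkappa^*,\tau)\perp E_s\}.$$

By (5) and (7), the projection of $\nabla_\tau G_s(\varkappa^*,\tau_s)$ onto $\operatorname{span}E_s$ is $O(\delta)$. Hence $\tau_s^*\in Z_s$, and Hoffman's lemma (see Appendix) gives $\tau_s'\in Z_s$ with $\tau_s'-\tau_s=O(\delta)$.

A quadratic function on a subspace takes the same value at all its critical points. So (12) is an equality on the whole of $Z_s$.

Consider the compact set

$$M:=\{\hat\mu:\ \hat y_s\geqslant0,\ \hat\tau_s\in Z_s,\ Q(\hat\mu)=0,\ \Pi\nabla_\varkappa\Lambda(\varkappa^*,\hat\mu)=0\}.$$

By (10), it contains $\mu^*$, and the collection $(y_s,\tau_s')_{s\in S}$ violates its equations by $O(\delta)$. The maps $\nabla_\varkappa G_s(\varkappa^*,\cdot)$ are affine. Proposition 6.1 therefore gives $\hat\mu_\varepsilon=(\hat y_s,\hat\tau_s)_{s\in S}\in M$ with

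$$|\hat y_s-y_s|+\hat y_s\|\hat\tau_s-\tau_s\|=O(\delta).\tag{14}$$

In particular, for functions $\varphi$ that are uniformly bounded and uniformly Lipschitz on $B$,

$$\hat y_s\varphi(\hat\tau_s)-y_s\varphi(\tau_s)=O(\delta).\tag{15}$$

*Step 3: the estimate for the solution.* Abbreviate $\Lambda:=\Lambda(\cdot,\mu_\varepsilon)$ and $\hat\Lambda:=\Lambda(\cdot,\hat\mu_\varepsilon)$. We use (11) as an inequality at $\hat\tau_s$ and as an equality at $\tau_s$, and apply (15) to $R_s$. Since $Q(\hat\mu_\varepsilon)=0$, this gives

$$\hat\Lambda(\varkappa_\varepsilon)-\Lambda(\varkappa_\varepsilon)\leqslant Q(\mu_\varepsilon)^\top\zeta_\varepsilon+O(\varepsilon\delta).$$

Using (12) as an inequality at $\tau_s$ and as an equality at $\hat\tau_s$, we get

$$\Lambda(\varkappa^*)-\hat\Lambda(\varkappa^*)\leqslant-Q(\mu_\varepsilon)^\top\zeta^*.$$

Add these inequalities. By (10) and (13), the sum of the right sides is $O(\varepsilon\delta)$. By (6), both $\Lambda$ and $\hat\Lambda$ have Hessians $\succeq2cI$. The sum of the left sides is thus at least

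$$u^\top\Delta+c\|\Delta\|^2,\qquad u:=\nabla\hat\Lambda(\varkappa^*)-\nabla\Lambda(\varkappa_\varepsilon).$$

Now $u=O(\delta)$ by (15). Also, $\Pi u=O(\varepsilon)$ by (10) and the definition of $M$. Hence

$$u^\top\Delta=(\Pi u)^\top\Delta+\varepsilon u^\top\zeta_\varepsilon=O(\varepsilon\delta).$$

We obtain $\|\Delta\|^2=O\big(\varepsilon(\|\Delta\|+\varepsilon)\big)$. Thus $\delta=O(\varepsilon)$, which is the first assertion.

*Step 4: the estimate for the value.* For an arbitrary $\hat\mu\in M$, put

$$\mathcal L(\hat\mu):=g_0(x(\varepsilon),\varepsilon)+\sum_s\hat y_sg_s(x(\varepsilon),\varepsilon\hat\tau_s,\varepsilon)\leqslant v(\varepsilon).$$

The definition of $M$, equality in (12), and (13) give

$$\ell_0(\varkappa_\varepsilon)+\sum_s\hat y_s\ell_s(\varkappa_\varepsilon)=\ell_0(\varkappa^*)=:v_1,\qquad\Lambda(\varkappa^*,\hat\mu)=G_0(\varkappa^*)+q_0^\top\zeta^*=:v_2,$$

$$\Lambda(\varkappa_\varepsilon,\hat\mu)=v_2+\varepsilon\nabla_\varkappa\Lambda(\varkappa^*,\hat\mu)^\top\zeta^*+O(\varepsilon^2).$$

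Consequently, uniformly on $M$,

$$\mathcal L(\hat\mu)=v_1\varepsilon+v_2\varepsilon^2+b(\hat\mu)\varepsilon^3+O(\varepsilon^4),$$

$$b(\hat\mu):=\nabla_\varkappa\Lambda(\varkappa^*,\hat\mu)^\top\zeta^*+R_0(\varkappa^*,0)+\sum_s\hat y_sR_s(\varkappa^*,\hat\tau_s,0).$$

Taking a maximizer of $b$ gives the lower estimate for $v(\varepsilon)$, with $v_3:=\max_Mb$.

For the upper estimate, take $\hat\mu=\hat\mu_\varepsilon$. Subtract the expressions (11) at $\hat\tau_s$ and at $\tau_s$. Since $G_s(\varkappa^*,\hat\tau_s)\geqslant G_s(\varkappa^*,\tau_s)$ and $\Delta=O(\varepsilon)$, we obtain

$$g_s(x(\varepsilon),\varepsilon\hat\tau_s,\varepsilon)\geqslant-O\big(\varepsilon^3\|\hat\tau_s-\tau_s\|\big).$$

By (14), $v(\varepsilon)\leqslant\mathcal L(\hat\mu_\varepsilon)+O(\varepsilon^4)$. As $b(\hat\mu_\varepsilon)\leqslant v_3$, the proof is complete. □

**Theorem 3.3.** *Let $T$ be a compact polyhedron, let the data be of class $C^4$ and convex in $x$, and let Assumptions 2.1–2.3 hold. Then, as $\varepsilon\downarrow0$,*

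$$x(\varepsilon)=x^0+\varepsilon\varkappa^*+\varepsilon^2w^*+o(\varepsilon^2),\qquad v(\varepsilon)=v(0)+\sum_{i=1}^4v_i\varepsilon^i+o(\varepsilon^4).\tag{16}$$

*The coefficients are determined by the cones $\mathcal C_j$ and by the derivatives of order at most four of $f_*$ at $(x^0,0)$ and of $f$ at the points $(x^0,t_j^0,0)$.*

**Proof.** Choose $\rho$ such that $\|x(\varepsilon)\|\leqslant\rho\varepsilon/2$ and $\|t_s\|\leqslant\rho\varepsilon$ for all small $\varepsilon$. Let $\tilde g_j$ be the Taylor polynomial of degree four of $g_j$ at the origin. Consider the problem

$$\min_{\|x\|\leqslant\rho\varepsilon}\tilde g_0(x,\varepsilon)\quad\text{s. t.}\quad\tilde g_j(x,t,\varepsilon)\leqslant0\quad\forall t\in\mathcal C_j,\ \|t\|\leqslant\rho\varepsilon,\ j\in J^0.\tag{17}$$

On this region, $|g_j-\tilde g_j|\leqslant\eta$ for $j\in\{0\}\cup J^0$, where $\eta=\eta(\varepsilon)=o(\varepsilon^4)$. By (1), the point $x(\varepsilon)+c_1\eta d$ is feasible for (17) if the constant $c_1$ is large enough. Thus (17) has optimal solutions, and its value satisfies

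$$\tilde v(\varepsilon)\leqslant v(\varepsilon)+O(\eta).$$

Let $\tilde x(\varepsilon)$ be its lexicographically least solution. By the Tarski–Seidenberg theorem, $\tilde x$ and $\tilde v$ are semialgebraic functions of $\varepsilon$. For small $\varepsilon>0$, they are therefore sums of convergent Puiseux series [9].

Put $L(x):=g_0(x,\varepsilon)+\sum_sy_sg_s(x,t_s,\varepsilon)$. By (4), $L$ is stationary at $x(\varepsilon)$ and equals $v(\varepsilon)$ there. By (6), for all small $\varepsilon$ its Hessian is $\succeq2cI$ on the ball $\|x\|\leqslant\rho\varepsilon$. Hence

$$v(\varepsilon)+c\|\tilde x(\varepsilon)-x(\varepsilon)\|^2\leqslant L(\tilde x(\varepsilon))\leqslant\tilde v(\varepsilon)+O(\eta)\leqslant v(\varepsilon)+O(\eta).$$

It follows that

$$x(\varepsilon)-\tilde x(\varepsilon)=o(\varepsilon^2),\qquad v(\varepsilon)-\tilde v(\varepsilon)=o(\varepsilon^4).\tag{18}$$

By Lemma 3.2, $\tilde x(\varepsilon)-\varepsilon\varkappa^*=O(\varepsilon^2)$ along a sequence. Its Puiseux series therefore has no exponent below $2$, and its quotient by $\varepsilon^2$ has a finite limit. In the same way, the series of $\tilde v(\varepsilon)-v_1\varepsilon-v_2\varepsilon^2-v_3\varepsilon^3$ has no exponent below $4$. Together with (18), this proves (16).

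The last assertion follows from (18), since $\rho$ may be any sufficiently large constant and (17) otherwise involves only the stated data. □

### 3.3. Properties of the vector $w^*$

We now show that $w^*$ solves a min-max problem. In this subsection, $\ell_j$, $G_j$, $R_j$ refer to description (2), so they are computed directly from $f$. Put

$$J^1:=\{j\in J^0:\ell_j(\varkappa^*)=0\},\qquad\gamma_j:=\sup_{\tau\in K(j)}G_j(\varkappa^*,\tau),\qquad\mathcal T_j:=\operatorname*{Argmax}_{\tau\in K(j)}G_j(\varkappa^*,\tau),$$

$$\Gamma_j(w,\tau):=\nabla_\varkappa G_j(\varkappa^*,\tau)^\top w+R_j(\varkappa^*,\tau,0),\qquad\Gamma_0(w):=\nabla G_0(\varkappa^*)^\top w+R_0(\varkappa^*,0).$$

Let $W$ and $Y^1$ be the sets of optimal solutions of the dual pair of linear problems

$$\min\{q_0^\top w:\ q_j^\top w+\gamma_j\leqslant0,\ j\in J^1\},\qquad\max\Big\{\sum_{j\in J^1}y_j\gamma_j:\ y\in Y,\ y_j=0,\ j\notin J^1\Big\}.$$

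**Theorem 3.4.** *Under the hypotheses of Theorem 3.3, for each $j\in J^1$ the number $\gamma_j$ is finite and $\mathcal T_j\neq\varnothing$. The vector $w^*$ solves the problem*

$$\Phi(w):=\Gamma_0(w)+\sup_{y\in Y^1}\sum_{j:\,y_j>0}y_j\sup_{\tau\in\mathcal T_j}\Gamma_j(w,\tau)\ \to\ \min_{w\in W},\tag{19}$$

*and $\Phi(w^*)=v_3$.*

**Proof.** Put $w_\varepsilon:=(x(\varepsilon)-\varepsilon\varkappa^*)/\varepsilon^2$, so that $w_\varepsilon\to w^*$. By (7), for $j\in J^1$ and uniformly for bounded $\tau\in K(j)$,

$$\begin{aligned}g_j(x(\varepsilon),\varepsilon\tau,\varepsilon)&=\varepsilon^2\big(q_j^\top w_\varepsilon+G_j(\varkappa^*,\tau)\big)+\varepsilon^3\Gamma_j(w^*,\tau)+o(\varepsilon^3)\leqslant0,\\ v(\varepsilon)&=\varepsilon\ell_0(\varkappa^*)+\varepsilon^2\big(q_0^\top w_\varepsilon+G_0(\varkappa^*)\big)+\varepsilon^3\Gamma_0(w^*)+o(\varepsilon^3).\end{aligned}\tag{20}$$

Thus $q_j^\top w^*+\gamma_j\leqslant0$. A quadratic function bounded above on a polyhedron attains its supremum [10], so $\mathcal T_j\ne\varnothing$.

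Choose a sequence (8). By (9), $j(s)\in J^1$. The first relation in (20) is an equality at $\tau=\tau_s$. Hence

$$\tau_s^*\in\mathcal T_s,\qquad q_s^\top w^*+\gamma_s=0.$$

By complementarity, $w^*\in W$ and $\big(\sum_{s:\,j(s)=j}y_s^*\big)_{j\in J^0}\in Y^1$. In particular,

$$v_2=G_0(\varkappa^*)+q_0^\top w^*=G_0(\varkappa^*)+\sum_{j\in J^1}y_j\gamma_j\qquad\forall y\in Y^1.$$

Take $y\in Y^1$ and points $\tau^j\in\mathcal T_j$. Substitute (20) into the inequality

$$v(\varepsilon)+\sum_jy_jg_j(x(\varepsilon),\varepsilon\tau^j,\varepsilon)\leqslant v(\varepsilon),$$

and expand its right side by (16). The terms containing $w_\varepsilon$ cancel, and the terms of orders one and two agree. Comparing the terms of order three gives $\Phi(w^*)\leqslant v_3$.

Next, make the same substitution in the equality

$$v(\varepsilon)+\sum_sy_s^*g_s(x(\varepsilon),\varepsilon\tau_s,\varepsilon)=v(\varepsilon).$$

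Since $G_s(\varkappa^*,\tau_s)\leqslant\gamma_s$, we obtain $v_3\leqslant\Gamma^*(w^*)$, where

$$\Gamma^*(w):=\Gamma_0(w)+\sum_sy_s^*\Gamma_s(w,\tau_s^*)\leqslant\Phi(w).$$

Finally, let $w\in W$. Then $q_0^\top(w-w^*)=0$ and $q_s^\top(w-w^*)\leqslant0$. By (9),

$$\Gamma^*(w)-\Gamma^*(w^*)=\nabla_\varkappa\Lambda(\varkappa^*,\mu^*)^\top(w-w^*)=-\lim\varepsilon^{-1}Q(\mu_\varepsilon)^\top(w-w^*)\geqslant0.$$

Hence $\Phi(w)\geqslant v_3\geqslant\Phi(w^*)$. □

Problem (19) may have other solutions besides $w^*$. In that case $w^*$ is still determined by the polynomial problem (17), but we do not give an explicit rule that singles it out.

## 4. Sharpness of Theorem 3.3

In this section, we show that the orders in (16) cannot be raised and that the hypotheses cannot be dropped.

We use the following way of joining constraints. Given functions $h_1,\dots,h_m$ with a common index set $T'$, put

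$$f:=\sum_{j=1}^m\pi_j(u)^2h_j-\prod_{j=1}^m(u-j)^2\qquad\text{on }\ T:=[1,m]\times T',\tag{21}$$

where the $\pi_j$ are the Lagrange basis polynomials for the nodes $1,\dots,m$. Then $f\leqslant0$ on $T$ if and only if every $h_j\leqslant0$ on $T'$.

**Theorem 4.1.** *Let $m\geqslant2$ and $\alpha:=1/(2^m-1)$. There is a problem with $p=3$, $n=m+1$ and polynomial data that satisfies Assumptions 2.1–2.3, has $\Delta K(j)=\varnothing$ for all $j$, and for which*

$$x_m(\varepsilon)\asymp\varepsilon^{2+\alpha},\qquad-v(\varepsilon)\asymp\varepsilon^{4+\alpha}.$$

*In particular, the solution has no third derivative.*

**Proof.** The decision variables are $x_1,\dots,x_m,z$, and we set $x_0:=0$. Take

$$f_*:=z+\tfrac12\sum_{j=1}^m x_j^2-\varepsilon^2x_m,$$

and define $f$ by (21) with $T'=[0,1]^2$ and

$$h_j:=-(t_1+t_2-\varepsilon)^2+2t_1x_j-\varepsilon t_1^2-\varepsilon x_{j-1}-z.$$

For $\varepsilon=0$, the point $x=0$, $z=1$ is a Slater point and the unique solution is the origin. The active indices are $(j,0,0)$, and $f$ decreases at least quadratically away from each of them. Also, $H(y)\succeq I$. By Lemma 2.4, all the assumptions hold.

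If $0<\varepsilon<1$ and $x_j\leqslant\varepsilon^2$, then

$$\max_{T'}h_j=(x_j)_+^2/\varepsilon-\varepsilon x_{j-1}-z.$$

Substitute $x=\varepsilon^2w$ and $z=\varepsilon^3\zeta$, and divide the objective by $\varepsilon^3$. In the region $w_j<1$, $j=1,\dots,m$, the problem becomes

$$\min\ \zeta+\varepsilon\big(\tfrac12\|w\|^2-w_m\big)\quad\text{s. t.}\quad(w_j)_+^2-w_{j-1}\leqslant\zeta,\quad j=1,\dots,m.\tag{22}$$

Let $(w,\zeta)$ solve (22). The origin is feasible, so $0\leqslant\zeta\leqslant\min\{\varepsilon w_m,\varepsilon/2\}$. Induction on $j$ gives $w_j\leqslant2\zeta^{2^{-j}}$. Thus $w_j<1$ for small $\varepsilon$, and by convexity this point yields the solution of the original problem. Moreover, $w_m\leqslant2(\varepsilon w_m)^{2^{-m}}$, whence $w_m=O(\varepsilon^\alpha)$.

Put $\lambda:=(\varepsilon/2)^\alpha$. The point with coordinates $\lambda^{2^{m-j}}$, $j=1,\dots,m$, and last coordinate $\lambda^{2^m}=\varepsilon\lambda/2$ is feasible for (22). For small $\varepsilon$, its objective value is at most $-\varepsilon\lambda/4$. The optimal value of (22) therefore lies between $-\varepsilon w_m$ and $-\varepsilon\lambda/4$. In particular, $w_m\geqslant\lambda/4$, and both assertions follow. □

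**Theorem 4.2.** *Let $\mathcal C\subset\mathbb R^p$ be a pointed closed convex cone that is not polyhedral. Let $e^\top t>0$ on $\mathcal C\setminus\{0\}$, and put $T:=\{t\in\mathcal C:e^\top t\leqslant1\}$. There is a convex problem with this index set, $n=2$ and polynomial data that satisfies Assumptions 2.1–2.3, has the single active index $t^0_1=0$ with $\Delta K(1)=\varnothing$, and for which*

$$\|x(\varepsilon)-x^0\|=O(\varepsilon^{3/2}),\qquad\|x(\varepsilon)-x^0\|/\varepsilon^2\to\infty.$$

**Proof.** The compact convex set $Z:=\{t\in\mathcal C:e^\top t=1\}$ is not a polytope. Let $\sigma$ be its support function. By Proposition 6.2, there are vectors $a,b$ such that $\lambda\mapsto\sigma(a+\lambda b)$ is not affine on any interval $[0,\lambda_0]$.

Subtracting multiples of $e$ from $a$ and $b$, we make the value and the right derivative of this function vanish at $0$. By convexity, it is then positive for $\lambda>0$, and it is $o(\lambda)$. Hence the convex function $\phi(w):=\sigma(wa+b)$ is positive for $w>0$ and tends to $0$ as $w\to+\infty$. It follows that $\phi$ is positive and nonincreasing on $\mathbb R$.

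Take

$$f_*:=x_2+\tfrac12x_1^2,\qquad f:=-(e^\top t-\varepsilon)^2+(x_1a+\varepsilon^2b)^\top t-x_2.$$

Then $x^0=0$, $f(x^0,t,0)=-(e^\top t)^2$ and $H(y)=I$. The Slater condition holds at $(0,1)$.

With $x_1=\varepsilon^2w$, the constraint reads

$$x_2\geqslant\max_{0\leqslant r\leqslant1}\big[-(r-\varepsilon)^2+r\varepsilon^2\phi(w)\big].$$

Every $w<0$ gives a larger objective value than $w=0$. For $w\geqslant0$ and small $\varepsilon$, the maximum is attained at $r=\varepsilon+\varepsilon^2\phi(w)/2$. This verifies Assumption 2.3 and shows that $x_2(\varepsilon)=O(\varepsilon^3)$. The optimal $w=w(\varepsilon)$ minimizes

$$\phi(w)+\varepsilon\big(\phi(w)^2/4+w^2/2\big),\qquad w\geqslant0.$$

Comparison with $w=0$ gives $w(\varepsilon)=O(\varepsilon^{-1/2})$. Comparison with arbitrarily large fixed values of $w$ gives $\phi(w(\varepsilon))\to0$. Since $\phi>0$, we conclude that $w(\varepsilon)\to\infty$. □

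The second derivative can also fail in each of the following cases. In each example, all the other hypotheses of Theorem 3.3 hold.

a) *Without Assumption 2.2.* For $f_*=x^4/4-\varepsilon^4x$ and $f\equiv-1$, we have $x(\varepsilon)=\varepsilon^{4/3}$.

b) *Without Assumption 2.3.* For $f_*=x$, $f=\varepsilon t-t^4-x$ and $T=[-1,1]$, we have $x(\varepsilon)=3(\varepsilon/4)^{4/3}$.

c) *For $C^3$ data with locally Lipschitz third derivatives.* Put $\psi(\varepsilon):=\varepsilon^4(2+\sin\ln|\varepsilon|)/4$. Take $f_*=z+x^2/2$, and join $h_1=-z$ and $h_2=\psi(\varepsilon)-\varepsilon^2x-z$ by (21). The optimal $x$ minimizes $x^2/2+(\psi(\varepsilon)-\varepsilon^2x)_+$. Hence $x(\varepsilon)=\varepsilon^2(2+\sin\ln\varepsilon)/4$.

## 5. Comparison with known results

The closest work is [1], from which we take the model and the description of splitting indices by their velocities. For $C^4$ data and a unique nominal solution satisfying our Assumption 2.2, Theorem 3.3 shows that Assumption 4.1 of [1] follows from Assumptions 2.1–2.3 of that paper, when their limits hold as $\varepsilon\downarrow0$. The case $\Delta K(j)\neq\varnothing$ emphasized in [1] is allowed. Problem (19) is the counterpart, one order higher, of problem (53) in [1]. Our Assumption 2.2 is not made in [1], but example a) shows that it cannot simply be omitted.

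The general theory [7; 8] gives first-order expansions of solutions and second-order expansions of the optimal value under second-order regularity. For the class considered here, Theorem 3.3 doubles both orders. We know of no earlier result of this kind that allows a continuum of solutions in the quadratic lower level problem. The results of [3–5] concern finitely many constraints. In Theorem 4.1 the sets $\mathcal T_j$ are segments, so the usual reduction of each active index to one smooth constraint is not available.

Several of our tools are classical:

- The use of Hoffman's lemma and second-order growth to bound the displacement of a solution goes back to Robinson [11] and Shapiro [3; 6]. Lemma 3.1 is an estimate of that type. In Lemma 3.2 we apply the idea to the rescaled problem, where the multipliers and the index velocities together satisfy polyhedral conditions.
- Puiseux series are used in the related study of central paths [12].
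- Chains of squares such as (22) are familiar from the theory of error bounds [13].

## 6. Appendix

We use Hoffman's lemma [14] in the following form. If a finite system of linear equations and inequalities is consistent, then the distance from any point to its solution set is at most a constant times the norm of the violation at that point.

**Proposition 6.1.** *Let $Z_s\subset\mathbb R^p$, $s\in S$, be finitely many nonempty polytopes, and let $\beta_s:\mathbb R^p\to\mathbb R^N$ be affine maps. For collections $\mu=(y_s,\tau_s)_{s\in S}$ with $y_s\geqslant0$ and $\tau_s\in Z_s$, put*

$$\mathcal A(\mu):=\beta_0+\sum_sy_s\beta_s(\tau_s),\qquad\beta_0\in\mathbb R^N.$$

*Suppose that $\mathcal A$ has a zero. Then there is a constant $c_0$ such that, for every $\mu$, some zero $\hat\mu$ satisfies*

$$|\hat y_s-y_s|+\hat y_s\|\hat\tau_s-\tau_s\|\leqslant c_0\|\mathcal A(\mu)\|,\qquad s\in S.$$

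**Proof.** Put $z_s:=y_s\tau_s$. The pair $(y_s,z_s)$ ranges over the cone generated by $\{1\}\times Z_s$, which is polyhedral. In these variables $\mathcal A$ is affine. Hoffman's lemma gives a zero $(\hat y_s,\hat z_s)_{s\in S}$ at distance $O(\|\mathcal A(\mu)\|)$ from $(y_s,z_s)_{s\in S}$. Write $\hat z_s=\hat y_s\hat\tau_s$ with $\hat\tau_s\in Z_s$. It remains to note that

$$\hat y_s(\hat\tau_s-\tau_s)=(\hat z_s-z_s)+(y_s-\hat y_s)\tau_s$$

and that $Z_s$ is bounded. □

**Proposition 6.2.** *Let $Z\subset\mathbb R^p$ be a nonempty compact convex set with support function $\sigma$. Suppose that for all $a,b\in\mathbb R^p$ the function $\lambda\mapsto\sigma(a+\lambda b)$ is affine on some interval $[0,\lambda_0]$, $\lambda_0>0$. Then $Z$ is a polytope.*

**Proof.** Restrict $\sigma$ to a two-dimensional subspace. By the hypothesis and positive homogeneity, it is linear on a sector on each side of every ray. Since the circle is compact, finitely many such sectors cover the subspace. The restriction is the support function of the orthogonal projection of $Z$, so this projection is a polygon. By Klee's theorem [15], a compact convex set all of whose two-dimensional projections are polygons is a polytope. □
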